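# Optimal Hierarchical Covers of Trees at Every Exposure

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the hierarchical covers that Herbster, Pasteris and Vitale use for online sum-product computation. Let $\chi^*(T)$ be the least height of a cover of a tree $T$, and $\chi^k(T)$ the least height when each component has at most $k$ boundary vertices. Their main theorem finds the best *oriented* cover for $k=2$ in linear time and bounds its height by $2\chi^*(T)$. For general $k$, Berendsohn and Kozma obtained the factor $1+1/\lfloor k/2\rfloor$. For every $k\ge2$ we i) compute a cover of height exactly $\chi^k(T)$ in linear time, with a constant independent of $k$; ii) determine exactly which pairs $(\chi^*(T),\chi^k(T))$ occur; and iii) determine the least number of interior vertices that forces a given height. In particular, the optimal factor is $1+1/(k-1)$, and for fixed $k$ the largest value of $\chi^k$ on trees with $\chi^*=d$ is $(kd-\log^*d)/(k-1)+O(1)$.

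## 1 Introduction

Marginals in a tree-structured graphical model can be maintained under data updates by caching partial sums on a nested family of subtrees. Such a family is called a hierarchical cover [1]. Its *height* is the number of cached tables that an update may change. Its *exposure*, the largest boundary of a subtree, is the number of variables on which a table may depend. We ask how small the height can be at a given exposure, and how quickly a best cover can be found.

Theorem 6 of [1] treats covers of exposure two that are oriented towards a leaf $s$. It computes their least height $\chi^2_s(T)$ in linear time and proves

$$\chi^*(T)\le\chi^2(T)\le\chi^2_s(T)\le2\chi^*(T)\le O(\min(\log|V(T)|,\operatorname{diameter}(T))).$$

We give an exact linear time algorithm for every exposure, with or without orientation. We also replace the comparisons with $\chi^*(T)$ and with the size of $T$ by exact extremal results. These concern the precise height; the order of the time per update in [1] is unchanged.

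Section 2 fixes the notation and expresses covers as vertex rankings. Section 3 presents the algorithm, and Section 4 the extremal results. The proofs of the theorems are in the appendices.

**Previous work.** The number $\chi^*(T)$ is the treedepth, or vertex ranking number, of the interior of $T$. Iyer, Ratliff and Vijayan [2] computed it by a bottom-up greedy method, and Schäffer [3] achieved linear time. Our algorithm builds on their lists of visible ranks. We add boundary counts, and an order on the resulting profiles under which the greedy choice remains optimal.

Covers of exposure $k$ correspond to the $k$-cut search trees of Berendsohn and Kozma [4], and for $k=2$ to the Steiner-closed trees of Bose et al. [5]. By [4, Lemmas 3 and 19], any search tree can be made $k$-cut while multiplying depths by at most $1+1/\lfloor k/2\rfloor$. The dynamic program of [4], stated for average depth, adapts to compute $\chi^k(T)$ in time $|V(T)|^{O(k)}$. These are the best earlier results we know for general $k$. We improve the factor for every $k\ge3$ and prove the new factor optimal for every $k\ge2$. The projection step in our upper bound is the one used for $k=2$ in [1, Lemma 10] and in [5].

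Plandowski, Rytter and Szymacha [6] showed that the golden ratio governs the number of rounds of certain tree contraction algorithms. This anticipates the growth rate in the case $k=2$ of our Theorem 8. Simultaneous bounds on width and depth in general graphs are studied in [7].

## 2 Hierarchical covers and rankings

This section recalls the covers of [1] and gives two equivalent descriptions.

**Graph-theoretical preliminaries.** Throughout, $T$ is a tree with at least three vertices. Its **interior** $T^\bullet$ is its set of non-leaves, and $H$ is the tree induced on $T^\bullet$. The **boundary** $\partial_T(S)$ of a subtree $S$ consists of the vertices of $S$ with a neighbour outside $S$.

A **planted tree** $R$ is a rooted tree whose root has an extra parent, the **anchor**. The anchor is not a vertex of $R$ and is not counted as an ancestor, but it does count as a neighbour. The **full subtree** $R_v$ consists of $v$ and its descendants, and is planted with the parent of $v$ as anchor. For an edge $uv$ of $H$, the **branch** $H_{u|v}$ at $v$ is the component of $H-v$ containing $u$, planted with root $u$ and anchor $v$. For a leaf $s$ of $T$, we write $H^s$ for $H$ rooted at the neighbour of $s$, with anchor $s$.

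A **piece** of a tree, planted or not, is a non-empty connected vertex set $C$. Its set of neighbours outside $C$ is $N(C)$.

### 2.1 Covers of bounded exposure

To split a subtree $S$ at one of its non-leaves $x$, take the components of $S-x$ and restore $x$ to each.

**Definition 1.** *A **hierarchical cover** of $T$ is the family of all subtrees that arise when $T$ is split recursively down to single edges. Its **height** is the height of the recursion tree, called the **decomposition tree**. It is a **$k$-cover** if $|\partial_T(S)|\le k$ for every member $S$. For a leaf $s$, it is a **$(k,s)$-cover** if this holds with $s$ also counted as a boundary vertex of the members containing it. The least heights of these three kinds of cover are $\chi^*(T)$, $\chi^k(T)$ and $\chi^k_s(T)$.*

In a $(2,s)$-cover, each member has at most one boundary vertex besides its vertex nearest to $s$. These are the oriented covers of [1]. We always assume $k\ge2$, and write $k=\infty$ for the absence of a constraint.

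A **decomposition** of a piece $C$ consists of a splitting vertex $x\in C$ and decompositions of the components of $C-x$. Its height is one more than the largest of their heights, and is $1$ if $C=\{x\}$. It is a **$k$-decomposition** if all its pieces have at most $k$ neighbours. Let $h_k(C)$ be the least height of a $k$-decomposition of $C$.

**Lemma 2.** *We have $\chi^k(T)=h_k(H)$, $\chi^k_s(T)=h_k(H^s)$ and $\chi^*(T)=h_\infty(H)=h_\infty(H^s)$.*

*Proof.* For a piece $C$ of $H$, let $\widehat C$ be the subtree of $T$ formed by the edges with an end in $C$. Its non-leaves are the vertices of $C$, and its boundary is the set of neighbours of $C$ in $H$. It contains $s$ exactly when $C$ contains the root of $H^s$. Moreover, $\widehat{V(H)}=T$. Splitting $\widehat C$ at $x$ produces the trees $\widehat{C'}$, for the components $C'$ of $C-x$, and possibly some single edges. Single edges satisfy every constraint with $k\ge2$. Thus covers and decompositions correspond, with the same heights and constraints. $\square$

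Every tree occurs as $H$, and every planted tree as $H^s$: attach two new leaves to each vertex and choose $s$ adjacent to the root. We may therefore work entirely with $h_k$.

**Definition 3.** *Let $c$ assign a positive integer **rank** to each vertex of a tree, planted or not. A **$t$-component** is a component of $\{v:c(v)\le t\}$. We call $c$ a **$k$-ranking** if, for every $t\ge1$, each $t$-component has at most one vertex of rank $t$ and at most $k$ neighbours.*

Under a $k$-ranking, every piece has a unique vertex of largest rank. We call it the **top vertex**, and its rank the **top rank**.

**Lemma 4.** *The least top rank of a $k$-ranking of a tree $R$, planted or not, is $h_k(R)$.*

*Proof.* Given a $k$-decomposition, rank each vertex by the height of the sub-decomposition that starts by splitting at it. The maximal pieces of height at most $t$ partition $\{v:c(v)\le t\}$. A neighbour of such a piece is the anchor or the splitting vertex of a larger piece, and in the second case its rank exceeds $t$. These pieces are therefore the $t$-components. Only the splitting vertex of each can have rank $t$.

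Conversely, given a $k$-ranking, always split at the top vertex. Every resulting piece is a $t$-component for some $t$, and the top rank decreases with every split. $\square$

## 3 Computing an optimal $k$-cover

We rank a planted tree from the leaves upwards, giving each vertex the smallest rank compatible with those below it. A ranked subtree affects the rest of the tree only through two sequences. For $t\ge1$, consider the vertices all of whose proper ancestors have rank at most $t$. Let $a(t)$ count those of rank exactly $t$, and let $b(t)$ count those of rank greater than $t$. The pair $(a,b)$ is the **profile** of the ranking.

Suppose the full subtrees at the children of $v$ have profiles $(a_i,b_i)$, and put $A=\sum_i a_i$ and $B=\sum_i b_i$. A rank $r\ge1$ is **admissible** for $v$ if

$$A(r)=0,\qquad\text{and}\qquad A(t)\le1,\quad B(t)\le k-1\quad\text{for all }t\ge r.\tag{1}$$

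Any rank above all those already used is admissible. If $v$ receives an admissible rank $r$, the profile of $R_v$ is

$$(a(t),b(t))=\begin{cases}(0,1)&t<r,\\(1,B(r))&t=r,\\(A(t),B(t))&t>r.\end{cases}\tag{2}$$

The **greedy $k$-ranking** always takes the least admissible rank. We will prove it optimal for planted trees. In the unoriented problem we must also find the first splitting vertex. We do this by deleting leaves in order of the heights of their branches until one vertex remains.

**Theorem 5.** *Given $T$, an integer $k\ge2$ and a leaf $s$, the algorithm in Figure 1 finds the decomposition trees of a $k$-cover of height $\chi^k(T)$ and a $(k,s)$-cover of height $\chi^k_s(T)$. It takes $O(|V(T)|)$ time on a unit-cost RAM, with a constant independent of $k$. Moreover,*

$$\chi^k(T)\le\chi^k_s(T)\le\chi^k(T)+1.$$

---

**Input:** A tree $T$, an integer $k\ge2$ and a leaf $s$.

**Rank**$(v)$: Give $v$ the least rank satisfying (1), and form its profile by (2).

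**Oriented cover:** Apply **Rank** to the vertices of $H^s$, children before parents. Split recursively at top vertices.

**Unoriented cover:** Set $G\leftarrow H$. **While** $G$ has more than one vertex:

1. For each leaf $u$ of $G$ without a key, let $v$ be its neighbour in $G$. Apply **Rank**$(u)$ in $H_{u|v}$, and set $\operatorname{key}(u)$ to the top rank of this branch.
2. Delete from $G$ a leaf of least key.

Split $H$ at the remaining vertex. Decompose each branch at that vertex according to its greedy $k$-ranking.

**Output:** The covers corresponding to these decompositions under Lemma 2.

---

Figure 1: Construction of optimal covers of exposure at most $k$.

As an example, let $v$ have two children, the roots of complete binary trees with three and seven vertices. They receive ranks $2$ and $3$. For $t=1,2,3$ we then have $A=(0,1,1)$ and $B=(2,1,0)$. If $k\ge3$, the vertex $v$ receives rank $1$. If $k=2$, the value $B(1)=2$ excludes rank $1$, and ranks $2$ and $3$ are occupied, so $v$ receives rank $4$.

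## 4 The height of an optimal cover

We now determine how much height a bound on exposure can cost. Fix an integer $k\ge2$ and define

$$\tau_0=0,\qquad\tau_{j+1}=\tau_j+2^{(k-1)\tau_j+j+1}-1,\qquad\lambda_k(e)=|\{j\ge0:\tau_j<e\}|.$$

For $k=2$ the sequence begins $0,\ 1,\ 8,\ 2055,\ 2^{2059}+2054$.

**Theorem 6.** *Let $k\ge2$ and $d,e\ge1$ be integers. There is a tree $T$ with $\chi^*(T)=d$ and $\chi^k(T)=d+e$ if and only if*

$$d\ge(k-1)e+\lambda_k(e)+2.$$

*There are a tree $T$ and a leaf $s$ with $\chi^*(T)=d$ and $\chi^k_s(T)=d+e$ if and only if*

$$d\ge(k-1)e+\lambda_k(e)+1.$$

Paths realise $e=0$ for every $d$, so this accounts for all possible pairs. Below, $\log^*x$ is the number of applications of $\log_2$ needed to bring $x$ to at most $1$. The **depth** of a vertex in a decomposition is the number of pieces containing it.

**Corollary 7.** *Fix an integer $k\ge2$. Over trees with $\chi^*(T)=d$, the maxima of $\chi^k(T)$ and of $\chi^k_s(T)$ are both*

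$$\frac{kd-\log^*d}{k-1}+O(1).$$

*Every decomposition of a tree can be replaced by a $k$-decomposition in which each vertex has at most $k/(k-1)$ times its former depth. No smaller constant is possible, even for the height alone.*

In the setting of [1], the true worst case of $\chi^2_s$ is thus $2\chi^*-\log^*\chi^*+O(1)$.

**Height and size.** Put $f_h=0$ for $h\le0$, and $f_h=1+f_{h-1}+\dots+f_{h-k}$ for $h\ge1$.

**Theorem 8.** *Let $k\ge2$ and $h\ge1$ be integers. The least value of $|T^\bullet|$ over pairs $(T,s)$ with $\chi^k_s(T)\ge h$ is $f_h$. Its least value over trees with $\chi^k(T)\ge h+1$ is $2f_h$.*

The positive sequence $f_h+1/(k-1)$ satisfies the $k$-step Fibonacci recurrence. For fixed $k$, the largest $\chi^k$ on trees with at most $n$ interior vertices is therefore $\log_{\varphi_k}n+O(1)$, where $\varphi_k\in(1,2)$ solves $x^k=x^{k-1}+\dots+1$.

# Technical Appendices

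## A Proof of Theorem 5

### A.1 Preliminaries: proof of Theorem 5

Lemmas 9, 11 and 12 also hold for $k=\infty$.

**Lemma 9.** *An assignment $c$ on a planted tree with root $v$ is a $k$-ranking if and only if it is a $k$-ranking on the full subtree at each child of $v$ and $c(v)$ is admissible. In particular, $h_k(R_u)\le h_k(R)$ for every full subtree $R_u$ of $R$.*

*Proof.* Put $r=c(v)$. For $t<r$, the $t$-components are those of the children's subtrees, with the same neighbours. For $t\ge r$, this remains true of the $t$-components avoiding $v$. The one containing $v$ has $1+B(t)$ neighbours. It has $A(t)$ vertices of rank $t$ if $t>r$, and $A(r)+1$ if $t=r$. The requirements on it are therefore exactly (1).

It remains to check, when restricting a ranking, the $t$-component of the $i$th child within its own subtree, for $t\ge r$. If it exists, it has $a_i(t)\le A(t)$ vertices of rank $t$ and $1+b_i(t)\le1+B(t)$ neighbours, so it also meets the requirements. The last assertion follows from Lemma 4. $\square$

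We record three properties of the profile of a $k$-ranking. By (1) and (2), $a(t)\le1$ and $b(t)\le k-1$ for all $t$. The top rank is the largest $t$ with $a(t)=1$. Finally, $b(t)\ge1$ exactly when $t$ is below the top rank: among the vertices of rank greater than $t$, one nearest the root is counted.

**Definition 10.** *Write $(a,b)\preceq(a',b')$ if there is an integer $p\ge1$, called a **witness**, such that*

1. *$a(t)\le a'(t)$ and $b(t)\le b'(t)$ for all $t\ge p$, and*
2. *$p=1$ or $a(p)<a'(p)$.*

The reason for this definition is that a saved rank $p$ can be given to the parent, which then hides every difference below $p$.

**Lemma 11.** *Let $(a,b)$ be the profile of the greedy $k$-ranking of a planted tree $R$. Then $(a,b)\preceq(a',b')$ for the profile $(a',b')$ of any $k$-ranking of $R$. The greedy top rank is $h_k(R)$.*

*Proof.* We use induction on $|R|$. Let $r$ and $r'$ be the two ranks of the root, with primes referring to the second ranking throughout. By induction and Lemma 9, the children's profiles satisfy $(a_i,b_i)\preceq(a'_i,b'_i)$, with witnesses $p_i$. Let $q$ be the maximum of $r'$ and all the $p_i$. Since $r'$ is admissible in the second ranking,

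$$A(t)\le A'(t)\le1,\qquad B(t)\le B'(t)\le k-1\qquad(t\ge q).\tag{3}$$

If $q=r'$, then $A(q)\le A'(q)=0$ and $a'(q)=1$. Otherwise $q=p_i>r'\ge1$ for some $i$. Then $a_i(q)<a'_i(q)$, so $A(q)<A'(q)=a'(q)=1$. In both cases $A(q)=0$ and $a'(q)=1$.

Thus $q$ is admissible in the greedy ranking, and $r\le q$. By (2) and (3), $a(t)\le a'(t)$ and $b(t)\le b'(t)$ for all $t\ge q$.

If $r<q$, then $a(q)=A(q)=0<a'(q)$, so $q$ is a witness. If $r=q$, then $(a(t),b(t))=(0,1)$ for $t<q$. For these $t$ we have $b'(t)\ge1$, because the second ranking uses rank $q$. So $1$ is a witness. This completes the induction.

Let $h$ be the greedy top rank and $p$ a witness. If $h\ge p$, then $a'(h)\ge a(h)=1$. If $h<p$, then $p>1$ and $a'(p)=1$. Either way the second top rank is at least $h$, and Lemma 4 gives $h=h_k(R)$. $\square$

To pass to unplanted trees, we use the following identity, immediate from the definition when $|H|\ge2$:

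$$h_k(H)=1+\min_{z\in H}\ \max_{u:\,uz\in E(H)}h_k(H_{u|z}).\tag{4}$$

**Lemma 12.** *For every edge $xy$ of $H$,*

$$1+\min\{h_k(H_{x|y}),h_k(H_{y|x})\}\le h_k(H)\le1+\max\{h_k(H_{x|y}),h_k(H_{y|x})\}.$$

*Proof.* Any vertex $z$ lies in one of these two branches, and the other is a full subtree of a branch at $z$. Lemma 9 and (4) give the lower bound. For the upper bound take $z=x$. Every branch at $x$ is $H_{y|x}$ or a full subtree of $H_{x|y}$. $\square$

**Lemma 13.** *The greedy $k$-ranking of an $n$-vertex planted tree, and the decomposition obtained by splitting at top vertices, can be computed in $O(n)$ time, uniformly in $k$.*

*Proof.* **Representation.** For a ranked full subtree, keep a linked list of the vertices counted by $a$, in increasing order of rank. Its first entry is the root of the subtree. With each entry $x$, store $b(c(x))$. Induction using (2) shows that $b(t)=b(t-1)$ whenever $t\ge2$ and $a(t)=0$. Also $b(t)=1$ below the first listed rank. The list therefore determines the profile.

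**One step.** A childless vertex takes constant time. Otherwise, let $u_1$ be a child of $v$ with a largest subtree, and call the other children *light*. Let $L$ be the largest top rank of a light child's subtree, or $0$ if there is none. For $t\le L$, tabulate $A(t)$, $B(t)$ and the listed vertices of rank $t$. A light child $u$ contributes nothing above $h_k(R_u)$, so this takes time

$$O\Big(1+\sum_{u\text{ a light child of }v}h_k(R_u)\Big).\tag{5}$$

For $t>L$ we have $A(t)=a_1(t)\le1$ and $B(t)=b_1(t)\le k-1$. One downward scan of the table therefore finds the least admissible rank $r\le L$, if there is one. If there is none, $r$ is the least integer above $L$ missing from the ranks in the list of $u_1$. We find it, and $B(r)$, by walking along that list past entries of rank below $r$.

The new list starts with $v$. It continues with the listed vertices whose ranks lie in $(r,L]$, with their values taken from the table. It ends with the entries of rank above $\max(r,L)$ in the list of $u_1$, which are unchanged and are attached by one pointer. All entries of rank below $r$ are discarded. The step costs (5), plus a constant per discarded entry.

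**Total time.** Each vertex is discarded at most once. If $u$ is light, its parent's subtree has more than $2|R_u|$ vertices. Hence the light vertices with $2^j\le|R_u|<2^{j+1}$ have disjoint subtrees, and there are at most $n/2^j$ of them. Lemma 18, whose proof does not use the algorithm, gives $h_k(R_u)\le1+2\log_2|R_u|$. The costs (5) thus sum to

$$O\Big(n+n\sum_{j\ge0}(2j+3)2^{-j}\Big)=O(n).$$

**The decomposition.** The piece $C_x$ split at $x$ is the $c(x)$-component containing $x$. The parent of $x$ in the decomposition is the lowest-ranked neighbour of $C_x$, ignoring the anchor. Indeed, the parent is a neighbour of $C_x$, and every other neighbour is also a neighbour of the parent's piece.

Suppose $x$ is discarded at $v$ from the list of a child $u$. Then $u\in C_x\subseteq R_u$. The neighbours of $C_x$ other than $v$ all occur after $x$ in this list. If $x$ has a successor $x'$, then $x'$ is one of these neighbours. To see this, take the first vertex of rank above $c(x)$ on the path from $u$ to $x'$. It is a neighbour of $C_x$, it is listed, and its rank is at most $c(x')$, so it is $x'$.

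The parent of $x$ is therefore $x'$ if $x'$ exists and is also discarded, and is $v$ otherwise. By the same argument, each entry of the final list except the last has its successor as parent. All these links can be recorded within the time already counted. $\square$

### A.2 Conclusion: proof of Theorem 5

**The algorithm.** Lemmas 2, 11 and 13 settle the oriented case. A decomposition of $H$ becomes the decomposition tree of a cover when each edge of $T$ is attached below whichever of its ends in $H$ is split last. This takes linear time.

For the unoriented case, assume $|H|\ge2$. When $u$ becomes a leaf of $G$ with neighbour $v$, its other neighbours have been deleted and their branches ranked. Thus $\operatorname{key}(u)=h_k(H_{u|v})$. A leaf created by a deletion has the deleted branch as a full subtree of its own branch. By Lemma 9, the keys of successively deleted vertices are non-decreasing. We can therefore select leaves from buckets indexed by $1,\dots,|H|$, using a pointer that only advances.

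Let $x,y$ be the last two vertices, and suppose $y$ is deleted with key $\mu$. The calls to **Rank** are precisely those of the greedy algorithm on $H_{x|y}$ and $H_{y|x}$, so they take linear time. Every neighbour of $x$ was deleted with key at most $\mu$. Splitting at $x$ therefore gives height at most $\mu+1$. Since $\operatorname{key}(x)\ge\mu$, Lemma 12 shows that this is optimal:

$$h_k(H)=\mu+1=1+\min\{h_k(H_{x|y}),h_k(H_{y|x})\}.\tag{6}$$

Applying Lemma 13 afresh to the branches at $x$ produces the decomposition in linear time.

**The cost of orientation.** Every $(k,s)$-cover is a $k$-cover. For the other inequality, put $h=h_k(H)$ and let $x$ be an optimal first splitting vertex. Rank the branches at $x$ greedily, using ranks at most $h-1$. Let $P$ be the path from the root of $H^s$ to $x$.

Split $H^s$ first at $x$. After that, split each piece meeting $P$ at the vertex of $P$ nearest to its top vertex. By induction, such a piece consists of a subpath of $P$ with all the components of $H-P$ attached to it. It therefore contains the prescribed vertex and has two neighbours in $H^s$. The new pieces meeting $P$ omit the old top vertex. After $q$ splits, a piece meeting $P$ consequently has top rank at most $h-q$; in particular $q<h$.

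A piece that leaves $P$ at the $q$th split has top rank at most $h-q+1$. It is a full subtree of a branch at $x$, and has the same single neighbour in $H^s$. By Lemmas 4 and 9, it has a $k$-decomposition of height at most $h-q+1$. The total height is at most $h+1$. $\square$

## B Proofs of Theorem 6 and Corollary 7

### B.1 Preliminaries: proof of Theorem 6

Fix an integer $k\ge2$. We first describe a split that does not increase the number of neighbours.

**Lemma 14.** *Let $C$ be a piece of a planted tree $R$. Then $|N(C)|=1$ exactly when $C$ is a full subtree. Otherwise, for every $x\in C$ there is a vertex $y=\pi_C(x)\in C$ such that*

1. *each component of $C-y$ has at most $|N(C)|$ neighbours, and*
2. *either $y=x$, or the component of $C-y$ containing $x$ is a full subtree.*

*Proof.* One neighbour $p$ of $C$ is the parent of its vertex nearest the root. All others are children of vertices of $C$. This gives the first assertion.

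If $C$ is not a full subtree, let $y$ be the first vertex on the path from $x$ to the root with $R_y\not\subseteq C$. The vertex of $C$ nearest the root has this property, so $y\in C$. Item 2 follows from the choice of $y$. Some neighbour of $C$ lies in $R_y$, and $y$ separates it from $p$. Each component of $C-y$ therefore loses at least one neighbour of $C$, and gains only $y$. $\square$

Given an $\infty$-ranking of a planted tree, consider the following rule.

> **Splitting rule.** Let $x$ be the top vertex of $C$. If $|N(C)|<k$, split at $x$. If $|N(C)|=k$, split at $\pi_C(x)$.

A split adds at most one neighbour, so by Lemma 14 the rule produces a $k$-decomposition.

To analyse it exactly, we need a finer measure than height. Let $(a,b)$ be the profile of the greedy $\infty$-ranking of a planted tree $R$. Define its **weight** and **gap** by

$$w(R)=\sum_{t\ge1}a(t)2^{t-1},\qquad\gamma(R)=h_k(R)-h_\infty(R).$$

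We call $a(t)$ *digit $t$* of $w(R)$. Write $\ell(z)$ for the number of binary digits of $z$. Lemma 11 gives $\ell(w(R))=h_\infty(R)$.

If $u$ is a child of $v$, and $v$ has greedy rank $r\le m$, then

$$w(R_v)\bmod2^m\ >\ w(R_u)\bmod2^m.\tag{7}$$

Indeed, by (1) and (2), digit $r$ changes from $0$ to $1$ and no higher digit decreases. Taking $m$ large shows that a proper full subtree has strictly smaller weight.

Define integers $W_e$ as follows. Put $W_0=1$. Given $W_e$, let $U_e$ be the least integer at least $W_e$ that is not of the form $2^j-1$. Put

$$m_e=\ell(U_e),\qquad W_{e+1}=2^{m_e+k-1}-2^{m_e}+U_e+1.\tag{8}$$

Since $U_e+1<2^{m_e}$, we have $\ell(W_{e+1})=m_e+k-1$. The next two lemmas show that $W_e$ is the least weight of a planted tree with gap at least $e$.

**Lemma 15.** *If $\gamma(R)\ge e\ge0$, then $w(R)\ge W_e$.*

*Proof.* We use induction on $|R|$, for all $e$ at once. The case $e=0$ is immediate. Suppose that $\gamma(R)\ge e+1$ with $e\ge0$; we show $w(R)\ge W_{e+1}$. Let $c$ be the greedy $\infty$-ranking and $d$ its top rank. Its restriction to any full subtree is again greedy.

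Apply the splitting rule, starting from $R$. Whenever a proper full subtree appears, call it an *exit*, stop applying the rule to it, and give it an optimal $k$-decomposition. By Lemma 14, a new piece that is not an exit omits the top vertex of the piece from which it was cut. A non-exit reached after $q$ applications of the rule therefore has top rank at most $d-q$. In particular, $q<d$.

The whole decomposition has height at least $h_k(R)>d$. Hence some exit $R_u$, reached after $q$ splits, satisfies

$$q+h_k(R_u)\ge h_k(R)\ge d+e+1.\tag{9}$$

Let $C$ be the piece from which it was cut, and put $d'=h_\infty(R_u)$. The top rank of $C$ is at most $d-q+1$, so $d'\le d-q+1$.

If $d'\le d-q$, then (9) gives $\gamma(R_u)\ge e+1$. By induction, $w(R)>w(R_u)\ge W_{e+1}$.

Assume therefore that $d'=d-q+1$. Now (9) gives $\gamma(R_u)\ge e$, so $w(R_u)\ge W_e$. The top vertex of $C$ lies in $R_u$, so $C$ was split at a different vertex $y$, the parent of $u$. It follows that $|N(C)|=k$ and $c(y)<d'$. By admissibility, digit $c(y)$ of $w(R_u)$ is zero. Thus $w(R_u)\ne2^{d'}-1$, and

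$$w(R_u)\ge U_e,\qquad d'\ge m_e.$$

The tree $R$ has one neighbour, and $C$ was reached in $q-1$ splits, so $q\ge k$. Consequently

$$d=d'+q-1\ge m_e+k-1=\ell(W_{e+1}).$$

If this inequality is strict, then $w(R)$ has more digits than $W_{e+1}$, and we are done.

Otherwise $q=k$ and $d'=m_e$. Each of the $k-1$ splits leading to $C$ then increased the number of neighbours. So each was made at a top vertex, and $N(C)$ consists of the anchor and the splitting vertices $x_1,\dots,x_{k-1}$. Their ranks are distinct, exceed $m_e$, and are at most $d$. They are therefore $m_e+1,\dots,m_e+k-1$ in some order.

Since the anchor is a neighbour of $C$, the root lies in $C$. All proper ancestors of the $x_i$ and of $u$ consequently lie in $C$, and have rank at most $m_e$. The vertices $x_i$ thus make digits $m_e+1,\dots,m_e+k-1$ of $w(R)$ equal to $1$. Applying (7) along the path from $u$ to the root gives

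$$w(R)\bmod2^{m_e}\ge w(R_u)+1\ge U_e+1.$$

By (8), $w(R)\ge W_{e+1}$. $\square$

Our constructions use two observations about the greedy ranking.

**Doubling.** Let $D(R)$ be a new root with two copies of $R$ below it. If $R$ has greedy top rank $h$, then $A(h)=2$ at the new root, which receives rank $h+1$. Hence

$$h_k(D(R))=h_k(R)+1,\qquad h_\infty(D(R))=h_\infty(R)+1,\qquad w(D(R))=2^{h_\infty(R)}.\tag{10}$$

**Consecutive heights.** Suppose the subtrees below the root of $R$ have $h_k$-values $\max(1,h-k),\dots,h-1$, one of each. Then

$$h_k(R)=h.\tag{11}$$

Indeed, a rank $r$ in this range has $A(r)\ge1$. If $1\le r<h-k$, there are $k$ subtrees with top rank above $r$, so $B(r)\ge k$. The least admissible rank is therefore $h$, and Lemma 11 applies.

**Lemma 16.** *For every $e\ge0$ there is a planted tree $Q_e$ with $w(Q_e)=W_e$ and $\gamma(Q_e)=e$.*

*Proof.* Let $Q_0$ be a single vertex. Given $Q_e$, put $R=Q_e$ if $U_e=W_e$, and $R=D(Q_e)$ otherwise. By (10), in both cases $w(R)=U_e$ and $\gamma(R)=e$. Let $Q_{e+1}$ be a new root with the $k$ subtrees

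$$R,\ D(R),\ \dots,\ D^{k-1}(R)$$

below it. Equations (10) and (11) give $h_k(Q_{e+1})=h_k(R)+k$.

The weights of these subtrees are $U_e,2^{m_e},\dots,2^{m_e+k-2}$. No two have a non-zero digit in the same position. In the greedy $\infty$-ranking, $A$ is therefore the digit sequence of their sum, and the root takes the position of the lowest zero digit as its rank. By (2), the new weight is the sum plus one, which is $W_{e+1}$. Thus $h_\infty(Q_{e+1})=h_\infty(R)+k-1$, and the gap is $e+1$. $\square$

**Lemma 17.** *For all $e\ge0$, $\ell(W_e)=(k-1)e+\lambda_k(e)+1$.*

*Proof.* Put $\ell_e=\ell(W_e)$ and $\sigma_e=2^{\ell_e}-W_e\ge1$. Then $\ell_0=\sigma_0=1$, and (8) gives

$$(\ell_{e+1},\sigma_{e+1})=\begin{cases}(\ell_e+k-1,\ \sigma_e-1)&\sigma_e>1,\\(\ell_e+k,\ 2^{\ell_e}-1)&\sigma_e=1.\end{cases}$$

Let $0=e_0<e_1<\cdots$ be the indices with $\sigma_e=1$. It follows that

$$\ell_e=1+(k-1)e+|\{j:e_j<e\}|,\qquad e_{j+1}=e_j+2^{\ell_{e_j}}-1.$$

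The first identity gives $\ell_{e_j}=(k-1)e_j+j+1$. The second then shows that $e_j=\tau_j$ for all $j$. $\square$

### B.2 Conclusion: proofs of Theorem 6 and Corollary 7

*Proof of Theorem 6.* Keep the notation $\ell_e=\ell(W_e)$. By Lemma 15, a planted tree with gap at least $e$ has $h_\infty\ge\ell_e$. Conversely, if $d\ge\ell_e$, then $D^{d-\ell_e}(Q_e)$ has $h_\infty=d$ and gap $e$. With Lemmas 2 and 17, this proves the oriented statement.

Now suppose $h_\infty(H)=d$ and $h_k(H)=d+e$, with $e\ge1$. Then $|H|\ge2$. Choose a vertex all of whose branches have $h_\infty\le d-1$. By (4), one of them has $h_k\ge d+e-1$, and hence gap at least $e$. Thus $d-1\ge\ell_e$.

Conversely, suppose $d-1\ge\ell_e$. Take two copies of a planted tree with $h_\infty=d-1$ and gap $e$, and form $H$ by joining their roots. Lemma 12, applied with $k$ and with $\infty$, gives $h_k(H)=d+e$ and $h_\infty(H)=d$. $\square$

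*Proof of Corollary 7.* The number $\lambda_k(e)$ is the least $j$ with $\tau_j\ge e$. Since $\tau_1=1$ and $\tau_{j+1}\ge2^{\tau_j}$, we have $\lambda_k(e)\le\log^*e+1$. For the other direction, put $y_j=2k(\tau_j+1)$. Using $j\le\tau_j$ and $2k\le2^k$,

$$y_{j+1}\le2k\cdot2^{k\tau_j+2}\le2^{y_j}.$$

As $y_0=2k$, this gives $\log^*e\le\lambda_k(e)+\log^*(2k)$. Thus $\lambda_k(e)=\log^*e+O(1)$ for fixed $k$. The largest $e$ allowed by either inequality of Theorem 6 therefore satisfies $(k-1)e=d-\log^*d+O(1)$. This proves the first assertion, and excludes every factor below $k/(k-1)$.

For the depth bound, rank the given decomposition as in Lemma 4. Plant the tree at any vertex and apply the splitting rule throughout. Fix a vertex $z$ and follow the new pieces containing it. If such a piece has top vertex $x$, it lies in the $c(x)$-component of $x$, which is the old piece split at $x$. The number of possible top vertices is thus at most the old depth of $z$.

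Call a split *idle* if the next piece containing $z$ retains the top vertex. Every other split removes a top vertex for good, so the number of non-idle splits is at most the old depth. By Lemma 14, an idle split starts from a piece with $k$ neighbours and leaves $z$ in a piece with one. At least $k-1$ non-idle splits therefore precede the first idle split, and at least $k-1$ separate any two. The new depth is at most $1+1/(k-1)$ times the old depth. $\square$

## C Proof of Theorem 8

For $h\ge1$ and $1\le j\le k$, put

$$M(h,j)=1+\sum_{i=1}^{k-j+1}f_{h-i}.$$

Then $M(h,1)=f_h$ and $M(h,k)=1+f_{h-1}$. For $h\ge2$,

$$M(h,j)=f_{h-1}+M(h-1,j+1)\quad(j<k),\qquad M(h,j)\le2M(h-1,j)\quad(j\le k).\tag{12}$$

The identity is immediate. For the inequality, note that $f_i=2f_{i-1}-f_{i-k-1}$ for $i\ge2$. Hence $f_i\le2f_{i-1}$ for every $i\ne1$. The excess of one at $i=1$ is absorbed by doubling the constant term.

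**Lemma 18.** *If a piece $C$ of a planted tree satisfies $|N(C)|\le j\le k$ and $|C|<M(h,j)$, then $h_k(C)\le h-1$. Consequently, every planted tree $R$ satisfies $|R|\ge f_{h_k(R)}$ and $h_k(R)\le1+2\log_2|R|$.*

*Proof.* We use induction on $h$. The case $h=1$ is vacuous, since $M(1,j)=1$. Let $h\ge2$.

Suppose first that $C$ contains a full subtree with at least $f_{h-1}$ vertices. Take a minimal one, $R_x$, and split at $x$. Each subtree below $x$ has one neighbour and fewer than $M(h-1,1)$ vertices. If $C\setminus R_x$ is non-empty, then $|C|\ge1+f_{h-1}=M(h,k)$, so $j<k$. This remaining piece has at most $j+1$ neighbours and, by (12), fewer than $M(h-1,j+1)$ vertices. By induction, every new piece has $h_k\le h-2$.

Otherwise, every full subtree inside $C$ has fewer than $M(h-1,1)$ vertices, and so has $h_k\le h-2$. If $C$ is itself a full subtree, we are done. If not, choose a centroid $x$ of $C$, so that each component of $C-x$ has at most $|C|/2$ vertices. Split at $\pi_C(x)$. By Lemma 14, the new piece containing $x$, if there is one, is a full subtree. Every other new piece has at most $j$ neighbours and lies in a component of $C-x$. By (12), it has fewer than $M(h-1,j)$ vertices. Again every new piece has $h_k\le h-2$.

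The consequences follow by taking $j=1$ and using $f_h\ge2^{(h-1)/2}$. The latter holds because $f_1=1$, $f_2=2$ and $f_h\ge2f_{h-2}$. $\square$

*Proof of Theorem 8.* By Lemma 18, a planted tree with $h_k\ge h$ has at least $f_h$ vertices. Let $E_1$ be a single vertex, and let $E_h$ be a new root with $E_{\max(1,h-k)},\dots,E_{h-1}$ below it. Then $|E_h|=f_h$, and $h_k(E_h)=h$ by (11). This proves the oriented statement.

If $h_k(H)\ge h+1$, then (6) provides two disjoint branches with $h_k\ge h$. Hence $|H|\ge2f_h$. Joining the roots of two copies of $E_h$ gives a tree with $2f_h$ vertices and, by Lemma 12, with $h_k=h+1$. $\square$
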